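# Local convergence of Gauss–Newton and Landweber iterations in Hilbert scales at almost every solution of analytic, exponentially ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteratively regularized Gauss–Newton method, with slowly decreasing parameters, and Landweber iteration in Hilbert scales. No tangential cone or range invariance condition is imposed. We assume that the forward operator is analytic and that, uniformly on a ball, its derivative is logarithmically stable and has singular values $O(\exp(-j^{1/q}))$ for some $q>0$. For almost every solution, with respect to a class of random series, both methods are stopped by the discrepancy principle and converge at a logarithmic rate whenever the initial error is small in a norm of sufficiently high finite order. The result applies to electrical impedance tomography in every dimension $d\geqslant2$, for Sobolev conductivities equal to one near the boundary. The initial error has to be smoother than the random part of the solution. An example shows that, in this generality, neither this requirement nor the exceptional null set can be removed.

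## 1. Introduction

Many identification problems for differential equations take the form

$$F(x)=y_0,\tag{1.1}$$

where $F$ is a nonlinear differentiable operator between real Hilbert spaces $X$ and $Y$. A solution $x^\dagger$ has to be recovered from data $y_\delta$ with

$$\|y_\delta-y_0\|\leqslant\delta.\tag{1.2}$$

Our concern is with exponentially ill-posed problems, of which electrical impedance tomography is the standard example.

The iteratively regularized Gauss–Newton method [2, 3, 12] and Landweber iteration [9] are widely used for such problems, but their theory has a well-known gap. If $F'$ is only assumed to be Lipschitz continuous, the analysis needs a source condition such as $x_0-x^\dagger\in R(F'(x^\dagger)^*)$ on the initial guess $x_0$. For an exponentially ill-posed problem no finite amount of smoothness implies this. Logarithmic source conditions, which typically correspond to finite smoothness, were treated in [7, 10] under structural hypotheses on $F$. The best known hypothesis of this kind is the tangential cone condition

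$$\|F(x)-F(x^\dagger)-F'(x)(x-x^\dagger)\|\leqslant\eta\|F(x)-F(x^\dagger)\|.\tag{1.3}$$

Jin [11] analysed Newton-type methods in Hilbert scales under a factorization $F'(x)=R_xF'(x^\dagger)$ with $R_x$ close to the identity, together with a two-sided estimate of finite order for $F'(x)$ on a ball. In [13, 22] the factorization is weakened, but the problem remains finitely smoothing. The analysis in [6] needs Hölder stability. So does the linearization principle of Stefanov and Uhlmann [25], who show by an example that local uniqueness can fail when the linearization is only logarithmically stable.

For impedance tomography, (1.3) has been verified in finite-dimensional settings [6, 20] and for special pairs of conductivities, such as ordered ones [19]. Kaltenbacher [15, 16] obtained convergence and rates for Newton-type schemes applied to an enlarged problem with additional unknowns. We know of no published result that gives convergence of the standard iterations, for the infinite-dimensional problem, from every initial guess in a Sobolev ball around the solution.

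We prove such a result for *almost every* solution, and for a general class of analytic operators. As in [11], the linearization is assumed stable uniformly on a ball, but now only logarithmically. Nothing is assumed about how the singular vectors of $F'(x)$ move with $x$. We show instead that a relaxed form of (1.3) holds automatically at almost every $x^\dagger$, and that both iterations converge at such points. The same argument gives an almost everywhere linearization principle for this class.

The proof rests on the function $\log\det(I+\alpha^{-1}F'(x)^*F'(x))$. It is plurisubharmonic in $x$, and exponential ill-posedness bounds it by a power of $\log(1/\alpha)$. Near a random point it therefore hardly increases on a complex ball whose radius is a negative power of $\log(1/\alpha)$. This forces the graph of $\alpha^{-1/2}F$ to be nearly flat there, whereas Lipschitz continuity would give only a radius of order $\alpha^{1/2}$.

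Several ingredients come from elsewhere. Cartan-type estimates for determinants are familiar from small divisor problems [4], and derivatives of polynomials at random points are compared with their values in [17]. The random model is in the spirit of smoothed analysis [24]. Random conductivities were recently used in [27] to obtain Lipschitz stability outside a set of small probability. We need information on a whole neighbourhood of the solution, because the iterates are not random samples.

The methods and the main results are stated in section 2.2 and proved in sections 2.3 and 2.4. Section 3 treats impedance tomography and gives the example that limits the theory.

## 2. Iterative methods in Hilbert scales

### 2.1. Hilbert scales

Let $L$ be a selfadjoint operator in $X$ with an orthonormal basis of eigenvectors $\phi_j$ and eigenvalues $\ell_j\geqslant1$. We assume that for some $\nu>0$

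$$S:=\sum_j\ell_j^{-\nu/2}<\infty.\tag{2.1}$$

The space $X_r$ carries the norm $\|h\|_r:=\|L^{r/2}h\|$. These norms increase with $r$, and $r\mapsto\log\|h\|_r$ is convex. Hence for $h\neq0$, $s>0$ and $0\leqslant r\leqslant s$,

$$\|h\|_r\leqslant\|h\|^{1-r/s}\|h\|_s^{r/s},\qquad\frac{\|h\|_r}{\|h\|_s}\leqslant\left(\frac{\|h\|_{-1}}{\|h\|}\right)^{s-r}.\tag{2.2}$$

Complexified spaces are denoted by the same letters. We write

$$\omega(t):=1/\log(\mathrm e+t),\qquad\omega(\infty):=0.$$

### 2.2. The methods

Fix a real $\bar x\in X$ and $R>0$, and let $\mathcal B$ be the complex ball $\|x-\bar x\|<R$. We assume that, with positive constants $M$, $q$ and $\kappa$,

$$F\text{ extends to a bounded holomorphic map }\mathcal B\to Y,\tag{2.3}$$

$$\sigma_j(F'(x))\leqslant M\exp(-j^{1/q})\quad\text{for all }x\in\mathcal B,\ j\geqslant1,\tag{2.4}$$

$$\|h\|_{-1}\leqslant M\|h\|\,\omega\big(\|h\|/\|F'(x)h\|\big)^\kappa\quad\text{for all real }x\in\mathcal B\text{ and real }h\neq0.\tag{2.5}$$

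Here $\sigma_j$ denotes the singular values of $F'(x):X\to Y$. For a given $s>0$ we multiply (1.1) by a constant, which only changes $M$, so that

$$\|F'(x)h\|\leqslant\|h\|_s,\qquad x\in\mathcal B.\tag{2.6}$$

The solution is a random perturbation of an arbitrary real element $\hat x$:

$$x^\dagger=\hat x+\lambda\sum_j\xi_j\ell_j^{-p/2}\phi_j,\qquad\|\hat x-\bar x\|+6\lambda\sqrt S\leqslant R/2.\tag{2.7}$$

The $\xi_j$ are independent and uniformly distributed on $[-1,1]$, the exponent satisfies $p\geqslant\nu/2$, and $\lambda>0$ may be arbitrarily small. We put $y_0:=F(x^\dagger)$.

Write $A_n:=F'(x_n)$. The iteratively regularized Gauss–Newton method in Hilbert scales [11, (2.24)] is

$$x_{n+1}=\mathop{\rm argmin}_{x\in x_0+X_s}\left\{\|F(x_n)+A_n(x-x_n)-y_\delta\|^2+\alpha_n\|x-x_0\|_s^2\right\}.\tag{2.8}$$

We require the numbers $t_n:=\alpha_n^{-1/2}$ to satisfy

$$t_0=1,\qquad0\leqslant t_{n+1}-t_n\leqslant1,\qquad t_n\to\infty,\tag{2.9}$$

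as they do for $\alpha_n=(n+1)^{-2}$. Landweber iteration in Hilbert scales [22] is

$$x_{n+1}=x_n-L^{-s}A_n^*(F(x_n)-y_\delta).\tag{2.10}$$

Either method is stopped at the first index $n_\delta$ with

$$\|F(x_{n_\delta})-y_\delta\|\leqslant\tau\delta.\tag{2.11}$$

Below, $C$ may depend on $F$, $\mathcal B$, $L$ and the fixed numbers $M,q,\kappa,\nu,p,s,\tau,\theta$. It never depends on $\hat x$, $\lambda$, $\rho$, $\eta$, $x^\dagger$, $x_0$ or the data.

**Theorem 2.1.** *Assume (2.1), (2.3)–(2.7) and (2.9). Let $\tau>1$, $0<\theta<1$ and*

$$s>p+\nu+(q+2)/\kappa.\tag{2.12}$$

*For each $\rho>0$ the following holds with probability at least $1-C(\rho/\lambda)^\theta$. For every $x_0$ with $E:=\|x_0-x^\dagger\|_s\leqslant\rho$, every $\delta>0$ and every $y_\delta$ satisfying (1.2), both (2.8) and (2.10) are well defined up to a finite stopping index $n_\delta$, and*

$$\|x_{n_\delta}-x^\dagger\|_r\leqslant CE\,\big[\log(\mathrm e+E/\delta)\big]^{-\kappa(s-r)},\qquad0\leqslant r\leqslant s.\tag{2.13}$$

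*In particular, almost every $x^\dagger$ has this property for some $\rho>0$.*

The second result describes the structure behind this estimate.

**Theorem 2.2.** *Assume (2.1), (2.3)–(2.7) and (2.12), and let $\eta,\theta\in(0,1)$ and $\rho>0$. With probability at least $1-C\eta^{-2}(\rho/\lambda)^\theta$, every $x$ with $0<\|x-x^\dagger\|_s\leqslant\rho$ admits $u\in X_s$ and $v\in Y$ such that*

$$\begin{gathered}F(x)-y_0-F'(x)(x-x^\dagger)=F'(x)u+v,\\ \|u\|_s\leqslant\eta\|x-x^\dagger\|_s,\qquad\|v\|\leqslant\eta\|F(x)-y_0\|.\end{gathered}\tag{2.14}$$

*Moreover, every such $x$ satisfies $F(x)\neq y_0$ and*

$$\|x-x^\dagger\|_r\leqslant C\|x-x^\dagger\|_s\;\omega\left(\frac{\|x-x^\dagger\|_s}{\|F(x)-y_0\|}\right)^{\kappa(s-r)},\qquad0\leqslant r\leqslant s.\tag{2.15}$$

**Remark 2.1.** With $u=0$, (2.14) is the cone condition (1.3). With $v=0$ it is a condition of range invariance type. The hypotheses (2.4) and (2.5), by contrast, concern each linear operator $F'(x)$ separately.

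**Remark 2.2.** The exceptional event does not depend on $x_0$ or on the noise. The theorem also covers a known heterogeneous background with an unknown smooth change. If $x_0$ has the form (2.7) and $x^\dagger=x_0+w$ with a fixed $w\in X_s$, then $x^\dagger$ has the same form with centre $\hat x+w$. Provided this centre is admissible in (2.7), the methods succeed with probability at least $1-C(\|w\|_s/\lambda)^\theta$.

**Remark 2.3.** As in [11], smoothness is required of $x_0-x^\dagger$. Since $s>p$, the random series in (2.7) almost surely lies outside $X_s$, so $x_0$ must contain the rough part of $x^\dagger$. We make no claim about an individual solution, such as a given smooth conductivity approached from a constant one. Example 3.2 shows that these restrictions cannot be dropped under (2.3)–(2.5).

**Remark 2.4.** The proof gives $n_\delta=O(E/\delta)$ for (2.8) with $\alpha_n=(n+1)^{-2}$, and $n_\delta=O(E^2/\delta^2)$ for (2.10). Geometrically decreasing $\alpha_n$ are not covered.

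**Remark 2.5.** The exponent in (2.13) cannot be improved under our hypotheses, as the linear operator $F\phi_j=\exp(-\ell_j^{1/(2\kappa)})\phi_j$ shows. We do not claim that the threshold (2.12) is sharp.

### 2.3. Flatness of the graph

The probability bounds are void unless $\rho/\lambda$ is small, so it is enough to treat $\theta$ close to one. By (2.12) we may then assume

$$b:=p+\nu/\theta<s,\qquad\theta\kappa(s-b)>q+2.\tag{2.16}$$

For $t\geqslant1$ define

$$T_t(x):X_s\to X_s\times Y,\qquad T_t(x)h:=(h,tF'(x)h),$$

and let $P_t(x)$ be the orthogonal projection onto its range, which is closed. We use two standard facts about orthogonal projections $P,Q$ (see [18]). First, $\|P-Q\|=\max\{\|(I-Q)P\|,\|(I-P)Q\|\}$. Second, if this number is less than one, then $Q$ maps $R(P)$ isomorphically onto $R(Q)$.

**Lemma 2.1.** *There is a constant $C_0$ such that, for real $x\in\mathcal B$, real $h\in X_s$, $t\geqslant1$ and $0\leqslant r\leqslant s$,*

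$$\|h\|_r\leqslant C_0\,\omega(t)^{\kappa(s-r)}\|T_t(x)h\|.\tag{2.17}$$

**Proof.** If $\|h\|\geqslant\sqrt t\,\|F'(x)h\|$, then (2.5) and $\omega(\sqrt t)\leqslant2\omega(t)$ give $\|h\|_{-1}\leqslant M(2\omega(t))^\kappa\|h\|$. The second inequality in (2.2) then applies. Otherwise $\|h\|\leqslant t^{-1/2}\|T_t(x)h\|$, and the first inequality in (2.2) gives $\|h\|_r\leqslant t^{-(s-r)/(2s)}\|T_t(x)h\|$. Since $t^{-1/(2s)}\leqslant C\omega(t)^\kappa$, the assertion follows. □

We set $\beta_k:=C_0\,\omega(2^k)^{\kappa(s-b)}$, so that

$$\|h\|_b\leqslant\beta_k\|T_t(x)h\|\qquad\text{for }t\geqslant2^k.\tag{2.18}$$

Randomness enters only through the next lemma.

**Lemma 2.2.** *Let $\varphi$ be continuous and plurisubharmonic on $\mathcal B$ with $0\leqslant\varphi\leqslant D$, and let $0<a\leqslant\lambda$. Then, with the supremum taken over complex $z$,*

$$\mathbb E\Big[\sup_{\|z\|_b\leqslant a}\varphi(x^\dagger+z)-\varphi(x^\dagger)\Big]\leqslant CD(a/\lambda)^\theta.$$

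**Proof.** First let $g$ be continuous and subharmonic on $|\zeta|<5$ with $0\leqslant g\leqslant D$. We claim that

$$\int_{-1}^1\Big(\max_{|\zeta|\leqslant\epsilon}g(\xi+\zeta)-g(\xi)\Big)\,\mathrm d\xi\leqslant CD\epsilon^\theta,\qquad0<\epsilon\leqslant1.\tag{2.19}$$

By Jensen's formula on the disc of radius 4, the Riesz measure $\mu=\Delta g/(2\pi)$ has mass at most $D/\log(4/3)$ in $|w|<3$. The Poisson–Jensen formula [23] reads

$$g(\zeta)=H(\zeta)+\int_{|w|<3}\log\frac{3|\zeta-w|}{|9-\bar w\zeta|}\,\mathrm d\mu(w),$$

where $H$ is harmonic on $|\zeta|<3$ and $0\leqslant H\leqslant D$. On $|\zeta|\leqslant2$ the function $H$ has Lipschitz constant at most $CD$, and $\log|9-\bar w\zeta|$ has Lipschitz constant at most one. The integrand in (2.19) is therefore at most

$$CD\epsilon+\int_{|w|<3}\log\Big(1+\frac{\epsilon}{|\xi-w|}\Big)\,\mathrm d\mu(w).$$

Now (2.19) follows from $\log(1+v)\leqslant v^\theta/\theta$ and $\int_{-1}^1|\xi-w|^{-\theta}\mathrm d\xi\leqslant2/(1-\theta)$.

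Next define

$$\varphi_0:=\varphi,\qquad\varphi_j(x):=\max\{\varphi_{j-1}(x+\zeta\phi_j):|\zeta|\leqslant a\ell_j^{-b/2}\}.$$

These functions are continuous and plurisubharmonic. Freeze all $\xi_i$ with $i\neq j$ and regard $\varphi_{j-1}(x^\dagger)$ as a function of a complex variable $\xi_j$ with $|\xi_j|<5$. By (2.7), all points involved lie within $R/2$ of $\bar x$. Applying (2.19) with $\epsilon=(a/\lambda)\ell_j^{-\nu/(2\theta)}$ gives

$$\mathbb E\big[\varphi_j(x^\dagger)-\varphi_{j-1}(x^\dagger)\big]\leqslant CD(a/\lambda)^\theta\ell_j^{-\nu/2}.$$

If $\|z\|_b\leqslant a$, the $j$th coordinate of $z$ has modulus at most $a\ell_j^{-b/2}$. By continuity, $\varphi(x^\dagger+z)\leqslant\lim_j\varphi_j(x^\dagger)$. Summing over $j$ and using (2.1) completes the proof. □

From now on $\bar\rho>0$ is so small compared with $\lambda$ that $4\bar\rho\beta_0\leqslant\lambda$ and $\bar\rho\leqslant\lambda\sqrt S$. We call $x^\dagger$ *$(\bar\rho,\eta)$-flat* if there are numbers $\eta_k\geqslant0$ with $\sum_{k\geqslant0}\eta_k^2\leqslant\eta^2$ such that

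$$\|P_t(x)-P_t(x')\|\leqslant\eta_k\frac{\|x-x'\|_b}{\bar\rho\beta_k}\tag{2.20}$$

whenever $2^k\leqslant t\leqslant2^{k+1}$ and $x,x'$ are real points within $X_b$-distance $\bar\rho\beta_k$ of $x^\dagger$.

**Lemma 2.3.** *For $0<\eta<1$, the point $x^\dagger$ is $(\bar\rho,\eta)$-flat with probability at least $1-C\eta^{-2}(\bar\rho/\lambda)^\theta$.*

**Proof.** Let $t=2^k$, $a=\bar\rho\beta_k$ and $w_i=\ell_i^{-s/2}\phi_i$. The $w_i$ form an orthonormal basis of $X_s$. The map

$$\Theta_N(x):=T_t(x)w_1\wedge\dots\wedge T_t(x)w_N$$

is holomorphic with values in the $N$th exterior power of $X_s\times Y$. Its squared norm is the Gram determinant $\det(I+t^2A^*A)$, where $A$ is the restriction of $F'(x)$ to the span of $w_1,\dots,w_N$ in $X_s$. So $\varphi:=\log\|\Theta_N\|^2$ is continuous and plurisubharmonic, and (2.4) gives

$$0\leqslant\varphi\leqslant\sum_j\log\big(1+t^2M^2\mathrm e^{-2j^{1/q}}\big)\leqslant C(k+1)^{q+1}.$$

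For the last step, split the sum at $j^{1/q}=2\log(\mathrm e+tM)$. Put

$$\varepsilon_{k,N}:=\sup_{\|z\|_b\leqslant4a}\varphi(x^\dagger+z)-\varphi(x^\dagger),\qquad\varepsilon_k:=\liminf_{N\to\infty}\varepsilon_{k,N}.$$

Lemma 2.2, Fatou's lemma and (2.16) yield

$$\mathbb E\sum_k\varepsilon_k\leqslant C(\bar\rho/\lambda)^\theta\sum_k(k+1)^{q+1-\theta\kappa(s-b)}\leqslant C(\bar\rho/\lambda)^\theta.$$

By Markov's inequality, $16\sum_k\varepsilon_k\leqslant\eta^2$ with the stated probability. On this event we prove (2.20) with $\eta_k:=4\sqrt{\varepsilon_k}$.

Take $N$ with $\varepsilon:=\varepsilon_{k,N}<1$ and set $f(z):=\Theta_N(x^\dagger+z)/\|\Theta_N(x^\dagger)\|$. Then $\|f(0)\|=1$, and $\|f(z)\|^2\leqslant\mathrm e^\varepsilon\leqslant1+2\varepsilon$ for $\|z\|_b\leqslant4a$. For $\|z\|_b=4a$, expand $f(\zeta z)=\sum_if_i\zeta^i$. Parseval's identity gives $\sum_{i\geqslant1}\|f_i\|^2\leqslant2\varepsilon$, whence

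$$\|f(\zeta z)-f(0)\|^2\leqslant\frac{2\varepsilon|\zeta|^2}{1-|\zeta|^2}.$$

Thus $\|f-f(0)\|\leqslant\sqrt\varepsilon$ on the ball of radius $2a$, and $\|f\|\geqslant1/2$ on the ball of radius $a$. By Cauchy's estimate, $f$ has Lipschitz constant at most $\sqrt\varepsilon/a$ on the smaller ball. For $z,z'$ in that ball, the sine of the angle between the complex lines through $f(z)$ and $f(z')$ is therefore at most $2\sqrt\varepsilon\|z-z'\|_b/a$.

The cosine of this angle is the product of the cosines of the principal angles between the two $N$-dimensional spaces represented by $f(z)$ and $f(z')$. Hence the same bound holds for the sine of the largest principal angle, which is the distance between the two orthogonal projections. As $N\to\infty$ these projections converge strongly to $P_t(x^\dagger+z)$ and $P_t(x^\dagger+z')$. Passing to a subsequence along which $\varepsilon_{k,N}\to\varepsilon_k$, we obtain (2.20) for $t=2^k$ with constant $2\sqrt{\varepsilon_k}$.

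For $2^k\leqslant t\leqslant2^{k+1}$, the range of $T_t(x)$ is the image of the range of $T_{2^k}(x)$ under $(h,y)\mapsto(h,2^{-k}ty)$. This map has norm at most two and its inverse has norm at most one. By the formula for $\|P-Q\|$, the distance between the projections at most doubles. □

Nearly constant tangent spaces do not by themselves make the graph nearly flat, since it could return near the same point in several sheets. The next lemma rules this out by induction over the scales. Let

$$U:=\{x\in x^\dagger+X_s:\|x-x^\dagger\|_s<\bar\rho\},\qquad G_t(x):=\big(x-x^\dagger,\ t(F(x)-y_0)\big).$$

Here and in the rest of section 2 all points are real. Note that $G_t'=T_t$ on $U$.

**Lemma 2.4.** *Let $x^\dagger$ be $(\bar\rho,\eta)$-flat with $\eta\leqslant1/2$. If $2^k\leqslant t\leqslant2^{k+1}$, $x\in U$ and $\|G_t(x)\|\leqslant\bar\rho/4$, then*

$$\|x-x^\dagger\|_r\leqslant2C_0\,\omega(t)^{\kappa(s-r)}\|G_t(x)\|,\qquad0\leqslant r\leqslant s,\tag{2.21}$$

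$$\|(I-P_t(x))G_t(x)\|\leqslant3\eta_k\|G_t(x)\|.\tag{2.22}$$

**Proof.** Define the $t$-length of a piecewise $C^1$ path $\gamma$ in $U$ as $\int\|T_t(\gamma)\dot\gamma\|$. Let $d_t(x)$ be the infimum of the $t$-lengths of paths from $x^\dagger$ to $x$. The function $d_t$ is continuous and dominates $\|G_t\|$. Let $U_t$ be the open set where $d_t<\bar\rho$, and let $P^\dagger:=P_t(x^\dagger)$. Integrating (2.18) along paths and using (2.20) gives

$$\|P_t(x)-P^\dagger\|\leqslant\eta_k\leqslant\tfrac12,\qquad x\in U_t.\tag{2.23}$$

*Step 1. If $d_t(x)<4\bar\rho/5$, then a path in $U_t$ of $t$-length at most $\frac54\|G_t(x)\|$ joins $x^\dagger$ to $x$.*

We use the classical lifting argument (compare [14]). Let $\Phi:=P^\dagger G_t$. By (2.23), $\Phi'(x):X_s\to R(P^\dagger)$ is an isomorphism at each point of $U_t$, and $\|T_t(x)h\|\leqslant\frac54\|\Phi'(x)h\|$. For $w\in R(P^\dagger)$ with $\|w\|<4\bar\rho/5$, solve in $U_t$

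$$\dot\gamma=\Phi'(\gamma)^{-1}w,\qquad\gamma(0)=x^\dagger.$$

The solution satisfies $\|\dot\gamma\|_s\leqslant\|T_t(\gamma)\dot\gamma\|\leqslant\frac54\|w\|<\bar\rho$. It therefore has a limit in $U_t$ at any endpoint not exceeding one, and so it exists on $[0,1]$. The map $\Psi(w):=\gamma(1)$ is continuous and satisfies $\Phi(\Psi(w))=w$.

Now let $\chi$ be a path from $x^\dagger$ to $x$ of $t$-length less than $4\bar\rho/5$. It lies in $U_t$, and $\|\Phi(\chi)\|<4\bar\rho/5$ along it. The set of parameters at which $\Psi(\Phi(\chi))=\chi$ is nonempty and closed. It is also open, because $\Phi$ is locally injective. Hence $x=\Psi(\Phi(x))$, and the path $\gamma$ belonging to $w=\Phi(x)$ has the required length.

*Step 2. If $\|G_t(x)\|\leqslant\bar\rho/4$, then $d_t(x)<4\bar\rho/5$.*

For $1\leqslant t\leqslant2$, the straight segment and (2.6) give $d_t(x)\leqslant\sqrt5\bar\rho/4$. Suppose the assertion holds for $t/2$. Since $\|G_{t/2}(x)\|\leqslant\|G_t(x)\|$, step 1 gives $d_{t/2}(x)\leqslant5\bar\rho/16$. Therefore $d_t(x)\leqslant2d_{t/2}(x)\leqslant5\bar\rho/8$. Induction covers all $t\geqslant1$.

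*Step 3.* Under the hypotheses of the lemma we may thus use the path $\gamma$ of step 1. Integrating (2.17) along it gives (2.21). Moreover,

$$(I-P_t(x))G_t(x)=\int_0^1\big(P_t(\gamma)-P_t(x)\big)T_t(\gamma)\dot\gamma,$$

and by (2.23) the right-hand side has norm at most $\frac52\eta_k\|G_t(x)\|$. □

To interpret (2.22), write $P_t(x)G_t(x)=T_t(x)h$ and set $u:=h-(x-x^\dagger)$ and $v:=F(x)-y_0-F'(x)h$. Then

$$F(x)-y_0=F'(x)(x-x^\dagger+u)+v,\qquad\max\{\|u\|_s,t\|v\|\}\leqslant3\eta_k\|G_t(x)\|.\tag{2.24}$$

**Proof of theorem 2.2.** We may assume that $\rho/\lambda$ is small. By lemma 2.3, $x^\dagger$ is $(6\rho,\eta/5)$-flat with the stated probability. Let $0<\|x-x^\dagger\|_s\leqslant\rho$. If $F(x)=y_0$, then (2.21) holds for all $t$ and forces $x=x^\dagger$, a contradiction. So we can take $t:=\|x-x^\dagger\|_s/\|F(x)-y_0\|$, which is at least one by (2.6). Then $\|G_t(x)\|=\sqrt2\|x-x^\dagger\|_s\leqslant6\rho/4$. Now (2.24) gives (2.14), and (2.21) gives (2.15). □

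### 2.4. Error estimates

Let $x^\dagger$ be $(\bar\rho,\eta)$-flat with $\eta\leqslant1/2$, and write $e_n:=x_n-x^\dagger$ and $f_n:=F(x_n)-y_\delta$. By (2.3) and Cauchy's estimates there is a constant $K$, depending only on $F$ and $\mathcal B$, such that

$$\|F(x+h)-F(x)-F'(x)h\|\leqslant\tfrac K2\|h\|_s^2,\qquad x,\,x+h\in U.\tag{2.25}$$

In the next two lemmas we may suppose that $n_\delta>0$, in which case

$$\tau\delta<\|f_0\|\leqslant E+\delta.\tag{2.26}$$

**Lemma 2.5.** *Let $B:=(1+8/(\tau-1))E$, and suppose that $20B\leqslant\bar\rho$ and $(15\eta+72KB)B\leqslant E$. Then method (2.8) stops at a finite index, and $\|e_{n_\delta}\|_s\leqslant5B$.*

**Proof.** Let $n_*$ be the first index with $t_n\delta\geqslant2E/(\tau-1)$. By (2.26), $n_*\geqslant1$. Since $t_{n+1}\leqslant2t_n$, the vectors $Z_n:=(e_0,t_n(y_\delta-y_0))$ satisfy

$$\|Z_n\|\leqslant E+t_n\delta\leqslant B,\qquad n\leqslant n_*+1.$$

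Put

$$V_n:=(x_n-x_0,t_nf_n)=G_{t_n}(x_n)-Z_n,\qquad Q_n:=P_{t_n}(x_n),\qquad\Delta_n:=\|Q_nV_n\|.$$

The step $h_n:=x_{n+1}-x_n$ minimizes $\|V_n+T_{t_n}(x_n)h\|$, so $T_{t_n}(x_n)h_n=-Q_nV_n$. We show by induction, ignoring the stopping rule, that

$$\|V_n\|\leqslant4B,\qquad t_n\Delta_n\leqslant12B,\qquad0\leqslant n\leqslant n_*+1.\tag{2.27}$$

For $n=0$ this follows from (2.26). Assume it for some $n\leqslant n_*$. Then $\|G_{t_n}(x_n)\|\leqslant5B\leqslant\bar\rho/4$ and $\|h_n\|_s\leqslant\Delta_n\leqslant12B$, so $x_{n+1}\in U$. Let $W_n:=G_{t_n}(x_{n+1})-Z_n$. By (2.25),

$$\|W_n-(I-Q_n)V_n\|\leqslant\tfrac K2t_n\Delta_n^2\leqslant6KB\Delta_n\leqslant72KB^2.\tag{2.28}$$

Combining this with (2.22), we find

$$\|W_n\|\leqslant15\eta B+\|Z_n\|+72KB^2\leqslant2E+t_n\delta\leqslant2B.\tag{2.29}$$

In particular $\|V_{n+1}\|\leqslant2\|W_n\|\leqslant4B$ and $\|G_{t_n}(x_{n+1})\|\leqslant3B$.

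By (2.21) with $r=b$, the estimate (2.20) applies to $x_n$ and $x_{n+1}$ with $t=t_n$. Together with (2.18), it shows that $Q':=P_{t_n}(x_{n+1})$ satisfies $\|Q'-Q_n\|\leqslant\eta\Delta_n/\bar\rho$. Since $Q'(I-Q_n)=(Q'-Q_n)(I-Q_n)$, (2.28) gives

$$\|Q'W_n\|\leqslant(4\eta B/\bar\rho+6KB)\Delta_n\leqslant\Delta_n/4.$$

It remains to account for the change of parameter. If $\|T_{t_{n+1}}(x_{n+1})h\|=1$, then

$$\begin{aligned}\langle V_{n+1},T_{t_{n+1}}(x_{n+1})h\rangle&=\langle W_n,T_{t_n}(x_{n+1})h\rangle+(t_{n+1}^2-t_n^2)\langle f_{n+1},A_{n+1}h\rangle\\&\leqslant\|Q'W_n\|+\frac{t_{n+1}^2-t_n^2}{t_nt_{n+1}}\|W_n\|.\end{aligned}$$

By (2.9), $t_{n+1}^2-t_n^2\leqslant3t_n$. Taking the supremum over $h$ therefore gives

$$t_{n+1}\Delta_{n+1}\leqslant\tfrac12t_n\Delta_n+6B\leqslant12B,$$

which proves (2.27).

Finally, (2.29) with $n=n_*$ yields $\|f_{n_*+1}\|\leqslant\delta+2E/t_{n_*}\leqslant\tau\delta$. Thus $n_\delta\leqslant n_*+1$, and (2.27) gives the bound on $e_{n_\delta}$. □

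For Landweber iteration we do not show that the error decreases. We bound its total increase by means of $\sum_k\eta_k^2$.

**Lemma 2.6.** *Let $c:=1-1/\tau$ and $B:=4E/c$, and suppose that $9B\leqslant\bar\rho$, $KB\leqslant1$ and $\eta\leqslant c/28$. Then method (2.10) stops at a finite index, and $\|e_{n_\delta}\|_s\leqslant B$.*

**Proof.** By (2.26), $\|f_0\|\leqslant B/4$. Suppose that $n<n_\delta$ and that $\|e_i\|_s\leqslant B$ and $\|f_i\|\leqslant B/4$ for all $i\leqslant n$. For these $i$ put

$$g_i:=L^{-s}A_i^*f_i,\qquad\vartheta_i:=\|g_i\|_s^2/\|f_i\|^2\leqslant1.$$

Then $x_{i+1}=x_i-g_i\in U$, and (2.6) gives $\|f_i-A_ig_i\|^2\leqslant(1-\vartheta_i)\|f_i\|^2$. With (2.25) we obtain

$$\|f_{i+1}\|\leqslant(1-\vartheta_i/4)\|f_i\|,\qquad\text{and hence}\qquad\sum_{i\leqslant n}\|g_i\|_s^2\leqslant4\|f_0\|^2\leqslant B^2/4.\tag{2.30}$$

Let $t:=B/\|f_i\|$ and define $k(i)$ by $2^{k(i)}\leqslant t<2^{k(i)+1}$. Since $\delta<\|f_i\|/\tau$, we have $\|G_t(x_i)\|\leqslant\sqrt5B\leqslant\bar\rho/4$. So (2.24) holds at $x_i$ with $\|u\|_s\leqslant7\eta_{k(i)}B$ and $\|v\|\leqslant7\eta\|f_i\|$. Consequently

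$$\begin{aligned}\langle e_i,g_i\rangle_s&=\langle f_i+(y_\delta-y_0)-v,f_i\rangle-\langle u,g_i\rangle_s\\&\geqslant\tfrac c2\|f_i\|^2-7\eta_{k(i)}B\sqrt{\vartheta_i}\,\|f_i\|,\end{aligned}$$

and Young's inequality gives

$$\|e_{i+1}\|_s^2\leqslant\|e_i\|_s^2-\tfrac c2\|f_i\|^2+\tfrac{98}{c}B^2\eta_{k(i)}^2\vartheta_i+\|g_i\|_s^2.$$

The indices $i\leqslant n$ with a given value of $k(i)$ are consecutive, and their residual norms differ by a factor less than two. By (2.30), the corresponding $\vartheta_i$ sum to at most $4\log2+1<4$. Summation over $i$ therefore yields

$$\|e_{n+1}\|_s^2+\frac c2\sum_{i\leqslant n}\|f_i\|^2\leqslant E^2+\frac{392}{c}\eta^2B^2+\frac{B^2}{4}\leqslant B^2.$$

This closes the induction and shows that $n_\delta\leqslant2B^2/(c\tau^2\delta^2)$. □

**Proof of theorem 2.1.** Choose a small $\eta$ and a large $C_1$, both depending only on $\tau$, and put $\bar\rho:=C_1\rho$. We may assume that $\rho/\lambda$ is small. As $\lambda\leqslant R/(12\sqrt S)$, the number $K\rho$ is then small too. By lemma 2.3, $x^\dagger$ is $(\bar\rho,\eta)$-flat with probability at least $1-C(\rho/\lambda)^\theta$.

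On this event lemmas 2.5 and 2.6 apply for all $E\leqslant\rho$. For either method, with $C_2$ depending only on $\tau$,

$$\|e_{n_\delta}\|_s\leqslant C_2E,\qquad\|F(x_{n_\delta})-y_0\|\leqslant(\tau+1)\delta.$$

If $E<\delta$, this already implies (2.13). Otherwise take $t:=E/\delta$. Then $\|G_t(x_{n_\delta})\|\leqslant(C_2+\tau+1)E\leqslant\bar\rho/4$, and (2.13) follows from (2.21). Letting $\rho\to0$ gives the last assertion. □

## 3. Examples

To verify (2.5), it suffices to prove, uniformly in $x$, that

$$\|h\|_{-1}\leqslant C\big(\mu^{-\kappa}\|h\|+\mathrm e^{C\mu}\|F'(x)h\|\big)\qquad\text{for all }\mu\geqslant\mu_0.\tag{3.1}$$

Indeed, one takes $\mu=(2C)^{-1}\log(\|h\|/\|F'(x)h\|)$ if this number is at least $\mu_0$, and uses $\|h\|_{-1}\leqslant\|h\|$ otherwise.

**Example 3.1 (impedance tomography).** Let $\Omega_0\Subset\Omega\subset\mathbb R^d$, $d\geqslant2$, be smooth bounded domains. Let $\Lambda_\gamma$ be the Dirichlet-to-Neumann map of the equation $\nabla\cdot(\gamma\nabla u)=0$ in $\Omega$. Fix an integer $m>d/2+2$ and let $X:=H_0^m(\Omega_0)$, with the norm of $H^m(\mathbb R^d)$. Let $Y$ be the space of Hilbert–Schmidt operators $H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$. Up to the scaling (2.6), the forward operator is

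$$F(x):=\Lambda_\gamma-\Lambda_1,\qquad\gamma=1+x.$$

For an integer $s\geqslant1$, define $L$ by $D(L^{s/2})=H_0^{m+s}(\Omega_0)$ and $\|L^{s/2}h\|=\|h\|_{H^{m+s}}$. Put $\kappa:=1/4$ if $d=2$ and $\kappa:=2/d$ if $d\geqslant3$.

**Theorem 3.1.** *Let $p>d/2$, $s>p+d+2d/\kappa$ and $\tau>1$. Let $\bar\gamma\in1+H_0^m(\Omega_0)$ be positive, and let*

$$\gamma^\dagger=\bar\gamma+\lambda\sum_j\xi_j\ell_j^{-p/2}\phi_j$$

*with $\lambda>0$ sufficiently small. Almost surely there is a $\rho>0$ with the following property. If $\gamma_0-\gamma^\dagger\in H_0^{m+s}(\Omega_0)$ and $E:=\|\gamma_0-\gamma^\dagger\|_{H^{m+s}}\leqslant\rho$, then for all $\delta>0$ and all data satisfying (1.2), method (2.8) with (2.9) and method (2.10) stop at a finite index, and*

$$\|\gamma_{n_\delta}-\gamma^\dagger\|_{H^{m+r}}\leqslant CE\,\big[\log(\mathrm e+E/\delta)\big]^{-\kappa(s-r)},\qquad0\leqslant r\leqslant s.$$

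**Proof.** We check the hypotheses of theorem 2.1 with $\hat x=\bar x=\bar\gamma-1$. The arguments are adapted from [1, 5, 8, 21, 26].

*The scale.* The numbers $\ell_j^{-s/2}$ are the singular values of the embedding $H_0^{m+s}\to H_0^m$, so they are $O(j^{-s/d})$. Thus (2.1) holds for every $\nu>d$. Interpolation gives $\|h\|_{H^{m+r}}\leqslant\|h\|_r$ for $0\leqslant r\leqslant s$, and duality then gives $\|h\|_{-1}\leqslant\|h\|_{H^{m-1}}$.

*Conditions (2.3) and (2.4).* Choose $R$ so that $\operatorname{Re}\gamma$ has a positive lower bound on the complex ball of radius $2R$ about $\bar x$. Let $Jf$ be the gradient of the harmonic extension of $f$, restricted to $\Omega_0$, and let $J'$ be the transpose of $J$. Then $F(x)=J'\mathcal M(x)J$, where

$$\mathcal M(x)W:=x(W+\nabla v),\qquad v\in H_0^1(\Omega),\quad\nabla\cdot(\gamma\nabla v)=-\nabla\cdot(xW).$$

By the Lax–Milgram lemma, $\mathcal M$ is a bounded holomorphic family of operators on $L^2(\Omega_0)^d$.

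Cover $\overline\Omega_0$ by finitely many small balls, and on each of them replace the harmonic extension by its Taylor polynomial of degree $n$, which is harmonic. This approximates $J$ within $O(2^{-n})$ by an operator of rank $O(n^{d-1})$. Hence $\sigma_j(J)\leqslant C\exp(-c_1j^{1/(d-1)})$ with $c_1>0$. In particular $J$ is Hilbert–Schmidt, and (2.3) holds.

Let $J_n$ be the singular value truncation of $J$ to rank $n$. The map $h\mapsto J_n'(\mathcal M'(x)h)J_n$ has rank at most $n^2$. For $x\in\mathcal B$ it differs from $F'(x):X\to Y$ by at most $C\sigma_{n+1}(J)$. So (2.4) holds for every $q>2(d-1)$.

*Condition (2.5).* For real $x\in\mathcal B$ put

$$c:=\frac{\Delta\sqrt\gamma}{\sqrt\gamma},\qquad\tilde h:=\frac1{2\gamma}\nabla\cdot\big(\gamma\nabla(h/\gamma)\big).$$

The potential $c$ is uniformly bounded in $H^{m-2}\subset L^\infty\cap H^2$. The elliptic estimate and the product rule give $\|h\|_{H^2}\leqslant C\|\tilde h\|_{L^2}$ and $\|\tilde h\|_{H^2}\leqslant C\|h\|_{H^4}$.

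If $w_1,w_2\in H^1(\Omega)$ solve $-\Delta w+cw=0$, then $u_i:=\gamma^{-1/2}w_i$ solve the conductivity equation, and $\nabla\cdot(\gamma\nabla(u_1u_2))=2\gamma\nabla u_1\cdot\nabla u_2$. Writing $\epsilon:=\|F'(x)h\|$, we therefore have

$$\Big|\int\tilde hw_1w_2\Big|=\Big|\int h\nabla u_1\cdot\nabla u_2\Big|\leqslant C\epsilon\|w_1\|_{H^1}\|w_2\|_{H^1}.\tag{3.2}$$

We claim that for large $\mu$

$$\|\tilde h\|_{L^2}\leqslant C\big(\mu^{-2\kappa}\|\tilde h\|_{H^2}+\mathrm e^{C\mu}\epsilon\big).\tag{3.3}$$

Let $d\geqslant3$. By [26], for $\zeta\in\mathbb C^d$ with $\zeta\cdot\zeta=0$ and $|\zeta|$ large there is a solution $w(z)=\mathrm e^{\mathrm i\zeta\cdot z}(1+\psi(z))$ with $\|\psi\|_{L^2}\leqslant C/|\zeta|$ and $\|\psi\|_{H^1}\leqslant C$. The constants depend only on $\Omega$ and a bound for $\|c\|_{L^\infty}$. Given $|\xi|\leqslant\mu$, take two such vectors with sum $-\xi$ and length $\sqrt2\mu$. Then (3.2) bounds the Fourier transform of $\tilde h$ at $\xi$ by $C(\mu^{-1}\|\tilde h\|_{L^2}+\mathrm e^{C\mu}\epsilon)$. So for $1\leqslant N\leqslant\mu$,

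$$\|\tilde h\|_{L^2}\leqslant CN^{d/2}\big(\mu^{-1}\|\tilde h\|_{L^2}+\mathrm e^{C\mu}\epsilon\big)+N^{-2}\|\tilde h\|_{H^2}.$$

Choosing $N$ with $CN^{d/2}=\mu/2$ proves (3.3).

For $d=2$ we use Bukhgeim's phase [5], with an oscillatory estimate of the kind used in [8]. Fix $z_0\in\Omega\subset\mathbb C$, and let $\Phi:=(z-z_0)^2$ and $e_\pm:=\exp(\pm\mathrm i\mu(\Phi+\bar\Phi))$. Let $\chi$ be a cutoff equal to one near $\overline\Omega$ and supported in a disc $D$. Denote by $\mathcal C$ and $\bar{\mathcal C}$ the Cauchy transforms inverting $\bar\partial$ and $\partial$. They map $L^{4/3}$ to $L^4$ and $L^4(D)$ to $W^{1,4}(D)$. Uniformly in $z_0$,

$$\|\mathcal C(e_\pm\chi f)\|_{L^4}+\|\bar{\mathcal C}(e_\pm\chi f)\|_{L^4}\leqslant C\mu^{-3/4}\|f\|_{W^{1,4}(D)}.\tag{3.4}$$

To see this, let $\|f\|_{W^{1,4}(D)}=1$, so that $f$ is bounded. Split $\chi f=f_1+f_2$ by a smooth cutoff at scale $\mu^{-1/2}$, with $f_1$ supported in $|z-z_0|\leqslant2\mu^{-1/2}$ and $f_2$ in $|z-z_0|\geqslant\mu^{-1/2}$. Then $\|f_1\|_{L^{4/3}}\leqslant C\mu^{-3/4}$. With $g:=\pm f_2/(2\mathrm i\mu(\bar z-\bar z_0))$ we have

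$$\mathcal C(e_\pm f_2)=e_\pm g-\mathcal C(e_\pm\bar\partial g).$$

On the support of $f_2$,

$$|g|\leqslant\frac{C}{\mu|z-z_0|},\qquad|\bar\partial g|\leqslant\frac C\mu\left(\frac1{|z-z_0|^2}+\frac{|\nabla(\chi f)|}{|z-z_0|}\right).$$

Hölder's inequality gives $\|g\|_{L^4}+\|\bar\partial g\|_{L^{4/3}}\leqslant C\mu^{-3/4}$. This proves (3.4) for $\mathcal C$, and conjugation gives it for $\bar{\mathcal C}$.

By (3.4) and a Neumann series in $L^4(D)$, the equation

$$\psi_1=\tfrac14\mathcal C\Big(e_-\chi\,\bar{\mathcal C}\big(e_+c(1+\psi_1)\big)\Big)$$

has, for large $\mu$, a solution with $\|\psi_1\|_{L^4(D)}\leqslant C\mu^{-3/4}$ and $\|\psi_1\|_{W^{1,4}(D)}\leqslant C$. Then $w_1:=\mathrm e^{\mathrm i\mu\Phi}(1+\psi_1)$ solves $-\Delta w+cw=0$ in $\Omega$. Exchanging $\mathcal C$ and $\bar{\mathcal C}$ gives a solution $w_2:=\mathrm e^{\mathrm i\mu\bar\Phi}(1+\psi_2)$. We have

$$\int e_+\tilde h\psi_1=-\tfrac14\int\mathcal C(e_+\tilde h)\,e_-\chi\,\bar{\mathcal C}\big(e_+c(1+\psi_1)\big).$$

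Apply (3.4) to $\tilde h$ and to $c$, which lie in $H^2\subset W^{1,4}$, and use the bound for $\psi_1$. This shows that the integral is $O(\mu^{-3/2}\|\tilde h\|_{H^2})$. The term with $\psi_2$ is treated in the same way, and Hölder's inequality gives the same bound for the term with $\psi_1\psi_2$. Hence (3.2) yields

$$\Big|\frac{2\mu}\pi\int e_+\tilde h\Big|\leqslant C\big(\mu^{-1/2}\|\tilde h\|_{H^2}+\mathrm e^{C\mu}\epsilon\big),\qquad z_0\in\Omega.$$

As a function of $z_0$, the expression inside the modulus is obtained from $\tilde h$ by the Fourier multiplier $\exp(-\mathrm i(\xi_1^2-\xi_2^2)/(8\mu))$. It therefore differs from $\tilde h$ in $L^2$ by at most $C\mu^{-1}\|\tilde h\|_{H^2}$. This proves (3.3) for $d=2$.

In every dimension we now have

$$\|h\|_{H^2}\leqslant C\big(\mu^{-2\kappa}\|h\|_{H^4}+\mathrm e^{C\mu}\epsilon\big).$$

If the first term on the right is the larger one, logarithmic convexity of the Sobolev norms and $m\geqslant4$ give $\|h\|_{H^{m-1}}\leqslant C\mu^{-\kappa}\|h\|_{H^m}$. Otherwise $\|h\|_{L^2}\leqslant C\mathrm e^{C\mu}\epsilon$, and we use $\|h\|_{H^{m-1}}\leqslant\mu^{-1}\|h\|_{H^m}+\mu^{m-1}\|h\|_{L^2}$. In both cases (3.1) holds.

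Finally, taking $\nu$ close to $d$ and $q$ close to $2(d-1)$ gives $p\geqslant\nu/2$ and (2.12). Theorem 2.1 now applies. □

**Example 3.2 (necessity of the restrictions).** Let $X=\ell^2$, $\ell_j=j^2$ and $Y=\ell^2\times\ell^2$. On the unit ball consider, up to the scaling (2.6), the injective operator

$$F(x):=\big((\mathrm e^{-2j}x^{(j)})_j,\ (\mathrm e^{-j}(x^{(j)})^2)_j\big),$$

where $x^{(j)}$ denotes the $j$th coordinate. It satisfies (2.3), (2.4) with $q=1$, and (3.1) with $\kappa=1$. So for $p>1/2$, theorem 2.1 applies whenever $s>p+4$.

Now let $x^\dagger$ be any point of the open ball that belongs to $X_s$ and whose coordinates $a_j$ satisfy $|a_j|\geqslant2\mathrm e^{-j}$ for infinitely many $j$. The derivative of $\|F(x)-y_0\|^2$ with respect to $\zeta=x^{(j)}$ is

$$2\mathrm e^{-2j}(\zeta-a_j)\big(2\zeta^2+2a_j\zeta+\mathrm e^{-2j}\big).$$

For each of these $j$, the last factor has a zero between $-a_j$ and $0$. Replace $a_j$ by this zero and call the resulting point $x_0$. Then

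$$F(x_0)\neq y_0,\qquad F'(x_0)^*(F(x_0)-y_0)=0,\qquad\|x_0-x^\dagger\|_s\leqslant2j^s|a_j|,$$

and the last bound tends to zero as $j\to\infty$. With $y_\delta=y_0$, both iterations remain at $x_0$, and for small $\delta$ they never satisfy (2.11).

Thus the exceptional set in theorem 2.1 can be dense. Moreover, if $\hat x=0$ and $s<p-1/2$, the random element (2.7) is almost surely a point of this kind. In that case the conclusion of theorem 2.1 fails with probability one.
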